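# Sketched Testing Beyond Covariance: The Exact Compression-Statistics Tradeoff

Claude

*Autonomous unpublished manuscript*

***Abstract*—A vector in $\mathbb R^p$ with sparse dependence is observed $n$ times through one $m\times p$ sketching matrix. Dasarathy, Shah and Baraniuk showed that a Gaussian covariance can be tested from about $(p/m)^4$ such samples when $m$ exceeds $\sqrt p$, and suggested that such tradeoffs are a general phenomenon. We determine the general tradeoff. Let $m=p^\alpha$, where $1/\alpha$ is not an integer. For arbitrary hypotheses about the joint law of a few coordinates, we find the sample complexity up to constant factors whenever it is polynomial. Cumulants of order $r$ can be used exactly when $m^r>p$, and they cost $(p/m)^r$ samples. Binary pooling attains this rate. Under an arbitrarily small fixed amount of smooth noise, no real matrix does better. As a consequence, the $\sqrt p$ barrier disappears for bounded data: their covariance can be estimated entrywise to accuracy $\gamma$ for every $\alpha<1/2$, and $p^{\Theta(1/\alpha+1/\gamma)}$ samples are necessary and sufficient.**

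## I. Introduction

When the variables of a large system are too many to measure separately, one can measure a few pools of them. Each sample $X\in\mathbb R^p$ is then replaced by a sketch $AX\in\mathbb R^m$. The analyst wants to know which questions about the original variables can still be answered, and with how many samples.

Dasarathy, Shah and Baraniuk [1] studied this problem for sparse changes in a Gaussian covariance. Up to logarithms, their test uses $(p/m)^4$ samples and needs $m\gtrsim\sqrt p$. They describe the second condition as an information-theoretic limit, and they propose exploring the compression-statistics tradeoff in other problems.

We give one formula for this tradeoff. It covers every pair of hypotheses about a bounded number of coordinates of a vector with sparse dependence and bounded moments. The formula says that a sketch is a band-pass filter on cumulants. At constant signal strength, the usable orders $r$ are those with

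$$\frac{\log p}{\log m}\;<\;r\;<\;\frac{\log n}{\log (p/m)}.$$

The sketch size sets the lower edge of the band, and the sample size sets the upper edge.

A Gaussian law has no cumulants above order two. It falls out of the band when $m<\sqrt p$, which explains the barrier. Other laws behave very differently. For count data, the tradeoff continues below $\sqrt p$ along an infinite staircase of exponents. For bounded data, any two closed hypotheses that cannot be matched by a translation remain testable from polynomially many samples, however small the exponent in $m=p^\alpha$.

The main difficulty is the lower edge. Low-order cumulants of the sketch can be estimated very precisely, and we must show that they are useless for every matrix $A$. We do this by splitting the sketch into two parts. A compound Poisson part carries the low orders and has a short description. A nearly Gaussian part carries the high orders and leaks information slowly.

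## II. Problem Setup and Main Result

### A. Notation, Setup, and Related Work

Let $[p]=\{1,\dots,p\}$. For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean norm of its entries and $\|\cdot\|_\infty$ is its largest absolute entry. The order-$r$ cumulant tensor of a law $\nu$ is $\kappa_r(\nu)$, so $\kappa_2$ is the covariance. For a signed measure $\mu$, write $\mu^{(r)}=\int x^{\otimes r}d\mu$.

We extend the distributed sparsity of [1], [2] to all orders.

**Definition 1.** *Fix a sequence $D=(D_r)_{r\ge1}$. A random vector $X$ with finite moments is $D$-distributed if, for every $r$ and $i$, the joint cumulants $\kappa(X_i,X_{j_2},\dots,X_{j_r})$ are at most $D_r$ in absolute value, and at most $D_r$ of them are nonzero.*

A centered Gaussian vector with a bounded, distributed sparse covariance is an example. So is any vector with uniformly bounded moments and a dependency graph of bounded degree, since a joint cumulant vanishes unless its indices form a connected set. The graph is not known to the analyst.

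The analyst chooses a possibly random $A\in\mathbb R^{m\times p}$. Given $A$, the data are $n$ independent copies of

$$Y=A(X+G).$$

The noise $G$ is independent of $X$. It is either zero or *regular*. Regular means that its coordinates are i.i.d. with a known, fixed $C^\infty$ density $f$ that has all moments and satisfies $\int (d^uf/dx^u)^2/f<\infty$ for every $u$. Gaussian noise of any positive variance is regular. So is any rescaling of the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$.

Fix $q$, and let $\mathcal F_0,\mathcal F_1$ be nonempty families of $D$-distributed laws on $\mathbb R^q$. For each tuple $\mathbf i$ of $q$ distinct indices, consider

$$H_0:\ \mathrm{law}(X_{\mathbf i})\in\mathcal F_0\qquad H_1:\ \mathrm{law}(X_{\mathbf i})\in\mathcal F_1. \tag{1}$$

One sketch must serve all tuples. The *sample complexity* $n^*$ is the least $n$ for which there are a sketch and tests $\psi_{\mathbf i}$ with the following property. For every $D$-distributed $X$ and every $\mathbf i$ satisfying $H_b$, we have $\mathbb P[\psi_{\mathbf i}\ne b]\le\delta$. As in [1], the probability is over both $A$ and the samples. Taking $\delta=p^{-q-1}$ makes all the tests correct together with probability at least $1-1/p$.

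The closest work is [1], together with the recovery theorem of [2], which assumes exact second moments. Both need $m\gtrsim\sqrt p$. Azizyan, Krishnamurthy and Singh [3] find a cost of $(p/m)^2$ for covariance estimation when every sample receives a fresh projection.

It is well known that higher cumulants can resolve more independent sources than there are sensors. This idea appears in network tomography [4], [5], array processing [6], and independent component analysis and mixture learning [7]. Identifiability of independent components up to a shift appears in [5]. Our question is the optimal sample size over all designs, with an unknown dependence structure.

The quantity (4) below resembles the moment expansion of Bandeira, Niles-Weed and Rigollet [8] for high-noise mixtures, with $p/m$ in the role of the noise variance. The essential difference is that the low orders are missing. Lemma 3 is a two-distribution relative of Marcinkiewicz's theorem; a quantitative version for one distribution is in [9].

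Our proofs also use hashing with medians [10], Good's formula for cumulants [11], restriction to columns of small norm [12], covering distributions by their moments [13], and a moment bound on $\chi^2$ divergence [14].

### B. Choice of the Sketching Matrix A

Fix $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb N$, and fix $B\ge1$. Set

$$m=\lfloor p^\alpha\rfloor,\qquad k=\lceil 1/\alpha\rceil,\qquad \beta=\alpha k-1>0 .$$

For large $p$, $k$ is the first order with $m^k>p$. Fix an integer $R$ and an odd integer $L$ with

$$R\ge\max\Big\{k,\ \frac{2(B+3)}{1-\alpha}\Big\},\qquad L\ge \frac{2(B+1)}{\beta}. \tag{2}$$

Throughout, $p$ is sufficiently large. Unless stated otherwise, the threshold on $p$ and the positive constants $c,C$ depend only on $\alpha,q,D,B,R,L$ and the noise law.

**Definition 2 (Pooling matrix).** *Let $s=\lfloor m/(RL)\rfloor$. Draw independent uniformly random maps $h_{\ell t}:[p]\to[s]$ for $\ell\in[L]$ and $t\in[R]$. The rows of $A$ are the indicators of the pools $h_{\ell t}^{-1}(v)$, $v\in[s]$, padded with zero rows.*

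This matrix is binary, and each variable enters a constant number $RL$ of pools.

### C. Main Result

Let $k\le r\le R$ and $\mathbf j\in[p]^r$. We estimate $\kappa_{\mathbf j}=\kappa(X_{j_1},\dots,X_{j_r})$ as follows. For a given $\ell$, let $V_t$ be the measurement of the pool of $h_{\ell t}$ that contains $j_t$. Split the samples into groups of $r$. On each group compute

$$\Xi=\frac1r\,\mathrm{Re}\prod_{t=1}^r\sum_{u=1}^r\theta^uV_t^{[u]}, \tag{3}$$

where $V_t^{[u]}$ comes from the $u$-th sample of the group and $\theta$ is a primitive $r$-th root of unity. Combine the groups by median-of-means, take the median over $\ell$, and subtract the known cumulant of the noise. This takes polynomial time.

For a tuple $\mathbf i$, these entries form estimates $\hat\kappa_r$ of $\kappa_r(X_{\mathbf i})$. Define

$$\Delta(\nu_0,\nu_1)=\sum_{r=k}^R\Big(\frac mp\Big)^r\|\kappa_r(\nu_1)-\kappa_r(\nu_0)\|^2,\qquad \Delta=\inf_{\nu_0\in\mathcal F_0,\ \nu_1\in\mathcal F_1}\Delta(\nu_0,\nu_1). \tag{4}$$

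Our test declares $H_1$ when

$$T=\inf_{\nu\in\mathcal F_0}\sum_{r=k}^R\Big(\frac mp\Big)^r\|\hat\kappa_r-\kappa_r(\nu)\|^2\ \ge\ \frac\Delta4 . \tag{5}$$

**Theorem 1.** *Suppose the noise is regular. For all $\delta\in[p^{-B},1/100]$ and all families $\mathcal F_0,\mathcal F_1$, which may depend on $p$,*

$$\min\Big\{p^B,\ \frac{c\log(1/\delta)}{\Delta}\Big\}\ \le\ n^*\ \le\ \frac{C\log(1/\delta)}{\Delta}.$$

*The upper bound is attained by Definition 2 and the test (5). It also holds without noise.*

For fixed hypotheses, the answer reduces to one integer. Let $K$ be the least integer $K\ge k$ such that no $\nu_0\in\mathcal F_0$ and $\nu_1\in\mathcal F_1$ agree in all cumulants of orders $k,\dots,K$. Put $K=\infty$ if there is no such integer.

**Corollary 1.** *Let $\mathcal F_0,\mathcal F_1$ be fixed and weakly closed, and let the noise be regular. If $K<\infty$, then*

$$n^*\asymp (p/m)^K\log(1/\delta),$$

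*with constants that also depend on the families. If $K=\infty$, then $n^*$ grows faster than every power of $p$.*

The next theorem evaluates this criterion for bounded data, with no parametric assumption. Take $D$ large enough that every law on $[-1,1]^q$ is $D$-distributed.

**Theorem 2.** *(a) For closed families of laws on $[-1,1]^q$, $K$ is finite if and only if no member of $\mathcal F_1$ is a translate of a member of $\mathcal F_0$.*

*(b) Let $\alpha<1/2$ and fix $\gamma\in(0,1/2]$. Let $\mathcal F_0$ consist of the laws on $[-1,1]^2$ with $\mathrm{Cov}(X_1,X_2)=0$, and $\mathcal F_1$ of those with $|\mathrm{Cov}(X_1,X_2)|\ge\gamma$. With or without noise,*

$$c\,(p/m)^{\max\{k,\,1/(8\gamma)\}}\ \le\ \frac{n^*}{\log(1/\delta)}\ \le\ C\,(p/m)^{K'},\qquad K'=C_0\max\{k,\lceil25/\gamma\rceil\}.$$

*Here $C_0$ is absolute, and $c,C$ may depend on $\gamma$. Moreover, for every $D$-distributed $X\in[-1,1]^p$ with covariance $\Sigma$, $C(p/m)^{K'}\log p$ pooled samples give an estimate with $\|\hat\Sigma-\Sigma\|_\infty\le\gamma$ with probability at least $1-1/p$.*

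*Remark 1 (Compression-statistics tradeoff).* Consider testing $\Sigma_{ij}=0$ against $\Sigma_{ij}=\gamma$, with unit variances, regular noise and $1/p\le\gamma\le1/2$. Theorem 1, with $B$ large, gives the following orders for $n^*\gamma^2/\log(1/\delta)$.

| Law of the pair | $\alpha>1/2$ | $\alpha<1/2$ |
|---|---|---|
| Gaussian | $(p/m)^2$ | superpolynomial |
| Bivariate Poisson | $(p/m)^2$ | $(p/m)^{k}$ |
| Unbiased $\pm1$ variables | $(p/m)^2$ | $(p/m)^{2\lceil k/2\rceil}$ |

A Poisson pair shares a Poisson$(\gamma)$ summand, so all its mixed cumulants equal $\gamma$. For signs, the two cumulant generating functions differ by $\log(1+\gamma\tanh x\tanh y)$. This has no terms of odd degree, and has terms of size $\Theta(\gamma)$ in each positive even degree. In particular, the fourth power is the exact answer for signs when $k\in\{3,4\}$, which lies below the range of [1].

*Remark 2 (Global and two-sample tests).* For bounded $D$-distributed data, the estimate in Theorem 2 tests $\Sigma=\Sigma_0$ against $\|\Sigma-\Sigma_0\|_\infty>2\gamma$ and locates the large changes. Applied twice, it gives a two-sample test. Our lower bounds concern the local tests (1), and hence entrywise estimation. Merely detecting that something has changed can be easier.

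*Remark 3 (Sparsity assumption).* Corollary 1 remains true if exact sparsity is weakened to the summability condition $\sum_{j_2,\dots,j_r}|\kappa(X_i,X_{j_2},\dots,X_{j_r})|\le D_r$, familiar from time series [15]. We verify this in Section III-C.

*Remark 4 (Scope).* The lower bound in Theorem 1 needs some smoothness: without noise, the single row $(1,2,4,\dots)$ reveals any $X\in\{0,1\}^p$. We do not treat integer values of $1/\alpha$, where the exponent can jump, or degrees that grow with $p$.

## III. Proof of Theorem 1

Part A analyzes the estimator. Part B proves a lower bound for every sketch. Part C combines them.

### A. Analysis of the Pooled Estimator

**Proposition 1.** *Let $X$ be $D$-distributed, $\mathbf i\in[p]^q$, $\delta\in[p^{-B},1/100]$ and $n\ge C\log(1/\delta)$. With probability at least $1-\delta$,*

$$\|\hat\kappa_r-\kappa_r(X_{\mathbf i})\|^2\le C\Big(\frac pm\Big)^r\frac{\log(1/\delta)}n\qquad\text{for all }k\le r\le R.$$

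*Proof:* Noise only adds known constants to the diagonal cumulants. After enlarging $D$, we may therefore assume $G=0$. There are at most $Rq^R$ entries to estimate. Fix one of them, $\kappa_{\mathbf j}$ with $\mathbf j\in[p]^r$.

We first control collisions. Given $A$, multilinearity yields

$$\kappa(V_1,\dots,V_r)=\sum_{\mathbf j'\in[p]^r}\kappa_{\mathbf j'}\prod_{t=1}^r\mathbb 1\{h_{\ell t}(j'_t)=h_{\ell t}(j_t)\}. \tag{6}$$

At most $pD_r$ of the $\kappa_{\mathbf j'}$ are nonzero. A tuple that differs from $\mathbf j$ in every position survives in (6) with probability $s^{-r}$. At most $rD_r$ nonzero terms with $\mathbf j'\ne\mathbf j$ agree with $\mathbf j$ in some position, and each survives with probability at most $1/s$. So (6) differs from $\kappa_{\mathbf j}$ with probability at most

$$pD_rs^{-r}+rD_r/s\le Cp^{-\beta}, \tag{7}$$

where we used $\beta<\alpha$. The repetitions $\ell$ are independent. Hence a majority of them are exact, except with probability $2^L(Cp^{-\beta})^{L/2}=O(p^{-B-1})$.

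Next we control sampling error. By the Chernoff bound, every pool has at most $w=2p/s$ members, except with probability $me^{-p/(3s)}=o(p^{-B})$. Condition on such an $A$. The order-$u$ cumulant of $V_t$ is at most $D_u^2w$ in absolute value. The central moment of order $2r$ is a sum of products of at most $r$ cumulants. Thus

$$\mathbb E|V_t-\mathbb EV_t|^{2r}\le Cw^r.$$

Put $\tilde V_t=\sum_u\theta^uV_t^{[u]}$. An order-$v$ joint cumulant of the $\tilde V_t$ equals that of the $V_t$ multiplied by $\sum_u\theta^{uv}$. This factor is $0$ for $1\le v<r$ and is $r$ for $v=r$. Therefore $\mathbb E\,\Xi=\kappa(V_1,\dots,V_r)$. Centering the $V_t$ does not change $\Xi$, so Hölder's inequality gives $\mathbb E\,\Xi^2\le Cw^r$.

By Lemma 5, with probability at least $1-\delta/2$, every median-of-means estimate is within $C\sqrt{w^r\log(1/\delta)/n}$ of its target (6), over all entries and all $\ell$. Since a majority of the targets equal $\kappa_{\mathbf j}$, the median over $\ell$ has the same accuracy for $\kappa_{\mathbf j}$. Finally, $w\le Cp/m$. ∎

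### B. Analysis of an Arbitrary Sketch

Fix $D$-distributed laws $\nu_0,\nu_1$ on $\mathbb R^q$, and put $e_r=\|\kappa_r(\nu_1)-\kappa_r(\nu_0)\|$. Divide the coordinates into $N=\lfloor p/q\rfloor$ blocks. For $\sigma\in\{0,1\}^N$, let $X_\sigma$ have independent blocks $\xi_j\sim\nu_{\sigma_j}$, with any remaining coordinates zero. This vector is $D$-distributed.

**Proposition 2.** *Let the noise be regular, $\delta\in[p^{-B},1/100]$ and $n\le p^B$. Suppose a sketch and estimates $\hat\sigma_j$ satisfy $\mathbb P[\hat\sigma_j\ne\sigma_j]\le\delta$ for every $j$ and every input $X_\sigma$. Then*

$$n\,\Delta(\nu_0,\nu_1)\ge c\log(1/\delta).$$

We need two lemmas. The first is a Taylor expansion whose constant does not depend on the dimension.

**Lemma 1.** *Let $F$ be a product density, in any dimension, whose factors come from a fixed finite list of regular densities. For any signed measure $\mu$ with finite moments and any matrix $H$ of compatible size,*

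$$\Big\|\int F(\cdot-Hx)\,d\mu(x)-\sum_{r=0}^R\frac{(-1)^r}{r!}\langle H^{\otimes r}\mu^{(r)},\nabla^rF\rangle\Big\|_{L^1}\le C\|H\|^{R+1}\int\|x\|^{R+1}d|\mu|.$$

*Proof:* By Taylor's formula, it suffices to show $\|(v\cdot\nabla)^rF\|_{L^1}\le C$ for unit vectors $v$ and $r=R+1$. Write $F(y)=\prod_lf_l(y_l)$. Then $(v\cdot\nabla)^rF/(r!F)$ is the coefficient of $z^r$ in

$$\prod_l\Big(1+\sum_{u=1}^r\frac{(v_lz)^u}{u!}\,\frac{\partial^uf_l(y_l)}{f_l(y_l)}\Big).$$

Under $F$ the factors are independent. Each ratio $\partial^uf_l/f_l$ has mean zero and bounded variance. For complex $|z|=1$, the product therefore has second absolute moment at most $\prod_l(1+Cv_l^2)\le e^C$. Cauchy's formula bounds its coefficient in $L^2(F)$, and hence in $L^1(F)$. ∎

The second lemma separates the low orders from the high orders, at the price of a large Gaussian summand.

**Lemma 2.** *There are a constant $M\ge1$, a vector $a$, finite measures $\lambda_0,\lambda_1$, and centered laws $\eta_0,\eta_1$ with the following properties. All four measures have mass at most $C$ and support in a ball of radius $C$.*

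1. *Let $W_b$ be compound Poisson with intensity measure $\lambda_b$, and let $\zeta_b\sim\eta_b$ be independent of it. Then $a+W_b+\zeta_b$ has the same moments through order $R$ as $\nu_b*\mathcal N(0,M\,\mathrm{Id})$.*
2. *The measure $\lambda=\lambda_1-\lambda_0$ has $\lambda^{(r)}=0$ for $r=0$ and for $k\le r\le R$.*
3. *The measure $\eta=\eta_1-\eta_0$ has $\|\eta^{(r)}\|\le C\sum_{u=k}^re_u$ for $r\le R$. Its total variation is at most $C\sum_{u=k}^Re_u$.*

*Proof:* Apply Lemma 4 to the standard Gaussian law, obtaining $\bar\omega$ and $\Psi$. Use $\Psi$ to construct a signed measure $\lambda$ with $\lambda^{(r)}=\kappa_r(\nu_1)-\kappa_r(\nu_0)$ for $1\le r<k$, and with all other moments through order $R$ equal to zero. Let $\lambda_1$ and $\lambda_0$ be its positive and negative parts. This gives property 2.

The cumulants of $W_b$ are $\lambda_b^{(r)}$. Put $t_{r,b}=\kappa_r(\nu_b)-\lambda_b^{(r)}$. These tensors are bounded, and

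$$t_{r,1}-t_{r,0}=\begin{cases}0,&r<k,\\ \kappa_r(\nu_1)-\kappa_r(\nu_0),&k\le r\le R.\end{cases} \tag{8}$$

Let $a=t_{1,0}=t_{1,1}$.

Consider the formal cumulants equal to zero at order one and to $M^{-r/2}t_{r,b}+\mathbb 1\{r=2\}\mathrm{Id}$ at orders $2,\dots,R$. The corresponding moments differ from the Gaussian moments by a list $\epsilon_b$ of size $O(1/M)$, whose order-zero entry is zero. For a large constant $M$, the measure $\bar\omega+\Psi(\epsilon_b)$ is therefore a probability law. Let $\eta_b$ be its dilation by $\sqrt M$. Additivity of cumulants gives property 1.

A moment of order $r$ is a polynomial in the cumulants of orders at most $r$. So (8) gives the first bound in property 3. The second follows because $\eta$ is a dilation of $\Psi(\epsilon_1-\epsilon_0)$. ∎

*Proof of Proposition 2:* Put

$$\varepsilon=\tfrac12\big(1-\alpha(k-1)\big)\in(0,\tfrac12),\qquad \pi=\max\{\delta,p^{-\varepsilon}\},\qquad\rho=4m/N.$$

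Give $\sigma$ independent Bernoulli$(\pi)$ coordinates. By (2),

$$p\,\rho^{(R+1)/2}\le Cp^{-B-2}. \tag{9}$$

Call a change in the law of one sample *negligible* if it is at most $Cp^{-B-2}$ in total variation for every $\sigma$. Since $n\le p^B$, such a change alters any error probability by $O(p^{-2})$. We will make three negligible changes.

*Step 1: Fixing the sketch.* Given $A$, define

$$\mathrm{err}_j=\mathbb P[\hat\sigma_j=1\mid\sigma_j=0]+\mathbb P[\hat\sigma_j=0\mid\sigma_j=1].$$

Fix a realization of $A$ for which the average of $\mathrm{err}_j$ over $j$ is at most $2\delta$. We may assume that $A$ has orthonormal rows, since enlarging the row space and changing its basis lose no information.

Let $A_j$ consist of the columns of block $j$, so that $\sum_j\|A_j\|^2\le m$. By Markov's inequality, the set

$$J=\{j:\ \|A_j\|^2\le\rho,\ \mathrm{err}_j\le8\delta\}$$

has at least $N/2$ elements.

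*Step 2: Making the noise Gaussian.* For a small constant $\tau>0$, the noise law has the same moments through order $R$ as the convolution of a finitely supported law with $\mathcal N(0,\tau^2)$. To see this, lower its second cumulant by $\tau^2$ and realize the resulting moments by Lemma 4. This convolution is again regular.

We substitute this law for that of $G_i$, one coordinate at a time, throughout the blocks in $J$. Let $a_l$ denote the columns of $A$. Since $\sum_la_la_l^T=\mathrm{Id}$,

$$a_i=\sum_{l\ne i}v_la_l,\qquad v_l=\frac{\langle a_l,a_i\rangle}{1-\|a_i\|^2},\qquad \|v\|^2=\frac{\|a_i\|^2}{1-\|a_i\|^2}\le2\rho.$$

Thus $AG$ is a function of $G_{-i}+G_iv$. Apply Lemma 1 with $F$ the current density of $G_{-i}$, with $H=v$, and with $\mu$ the difference of the two noise laws. Each substitution costs at most $C\rho^{(R+1)/2}$. By (9), the total change is negligible.

Every coordinate in the blocks of $J$ now carries Gaussian noise of variance $\tau^2$. The other blocks and the rest of the noise can be simulated without knowing $\sigma_J$, so we discard them. Orthonormalize the rows of the remaining submatrix as in Step 1, and again call its blocks $A_j$. Rescale so that $\tau=1$, which affects only constants. The estimates are now a randomized function of $n$ copies of

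$$\sum_{j\in J}A_j\xi_j+g,\qquad g\sim\mathcal N(0,\mathrm{Id}_m),\qquad \sum_{j\in J}A_jA_j^T=\mathrm{Id}_m .$$

*Step 3: Borrowing noise and splitting the sketch.* At least $N/4$ blocks of $J$ satisfy $\|A_j\|^2\le\rho$ for the new matrix. Keep each of them independently with probability $1/(12M)$. Lemma 6 and the scalar Chernoff bound show that, with probability tending to one, the kept set $S$ satisfies

$$|S|\ge cp,\qquad M\sum_{j\in S}A_jA_j^T\preceq\tfrac12\mathrm{Id}. \tag{10}$$

Fix such an $S$. Discard the other blocks as before, and from now on write $\sigma$ for $\sigma_S$.

By (10), the Gaussian vector $g$ contains an independent summand $A_jg_j$ for each $j\in S$, with $g_j\sim\mathcal N(0,M\,\mathrm{Id}_q)$. It also contains two further independent summands $g',g''\sim\mathcal N(0,\mathrm{Id}_m/4)$. Discard the rest of $g$. What remains is

$$\sum_{j\in S}A_j(\xi_j+g_j)+g'+g''.$$

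Let $\varphi$ be the density of $g'$. Replace each $\xi_j+g_j$ by $a+W_j+\zeta_j$, drawn as in Lemma 2 with $b=\sigma_j$. By Lemma 1 with $F=\varphi$, and by (9), this change is negligible. Up to a known shift, one sample is now $U_\sigma+Z_\sigma$, where

$$U_\sigma=\sum_{j\in S}A_jW_j+g',\qquad Z_\sigma=\sum_{j\in S}A_j\zeta_j+g''.$$

The two parts are independent given $\sigma$.

*Step 4: The law of $U_\sigma$ has a short description.* The sum in $U_\sigma$ is compound Poisson. Its intensity $\Lambda_\sigma$ is the sum over $j\in S$ of the images of $\lambda_{\sigma_j}$ under $A_j$. By property 2, the mass of $\Lambda_\sigma$ does not depend on $\sigma$.

Let $P_t$ be the compound Poisson law with intensity $(1-t)\Lambda_\sigma+t\Lambda_{\sigma'}$. Differentiating its exponential series gives $\frac{d}{dt}P_t=P_t*(\Lambda_{\sigma'}-\Lambda_\sigma)$. Hence

$$\mathrm{TV}(U_\sigma,U_{\sigma'})\le\|\varphi*(\Lambda_{\sigma'}-\Lambda_\sigma)\|_{L^1}=\Big\|\sum_{j\in S}(\sigma_j'-\sigma_j)\int\varphi(\cdot-A_jx)\,d\lambda(x)\Big\|_{L^1}.$$

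Define

$$\Phi(\sigma)=\Big(\sum_{j\in S}\sigma_jA_j^{\otimes r}\lambda^{(r)}\Big)_{1\le r<k}.$$

This list has at most $km^{k-1}\le p$ entries, each of size at most $Cp$. Expand each integral above by Lemma 1. By property 2, only the orders $1\le r<k$ remain. Each partial derivative of $\varphi$ of these orders has bounded $L^1$ norm, so

$$\mathrm{TV}(U_\sigma,U_{\sigma'})\le Cp\,\|\Phi(\sigma)-\Phi(\sigma')\|_\infty+Cp^{-B-2}. \tag{11}$$

Let $\bar\Phi(\sigma)$ be $\Phi(\sigma)$ rounded down to multiples of $p^{-B-3}$. Its entropy satisfies

$$\mathsf H(\bar\Phi)\le Cm^{k-1}\log p\le Cp^{1-2\varepsilon}\log p. \tag{12}$$

For each value of $\bar\Phi$, choose one representative $\sigma^*$. By (11), replacing $U_\sigma$ by $U_{\sigma^*}$ is negligible. After this last change, all $n$ samples can be generated from $\bar\Phi$ and $n$ copies of $Z_\sigma$. These copies are independent given $\sigma$, so the mutual information satisfies

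$$I(\sigma;\hat\sigma)\le \mathsf H(\bar\Phi)+n\,I(\sigma;Z_\sigma). \tag{13}$$

*Step 5: $Z_\sigma$ carries little information.* Let $f_{j,b}$ be the density of $A_j\zeta_j+g''$ when $\sigma_j=b$. The blocks are independent, so the chain rule and data processing give

$$I(\sigma;Z_\sigma)\le\sum_{j\in S}I(\sigma_j;A_j\zeta_j+g'')\le\pi\sum_{j\in S}\mathrm{KL}(f_{j,1}\|f_{j,0}).$$

The last step uses $f_{j,0}$ as the reference law.

We have $\varphi(y-v)=\varphi(y)e^{4\langle y,v\rangle-2\|v\|^2}$. Since $\eta_0$ is centered and bounded, Jensen's inequality gives $f_{j,0}\ge c\varphi$. Bounding KL by $\chi^2$, we obtain

$$\begin{aligned}\mathrm{KL}(f_{j,1}\|f_{j,0})&\le C\int\frac{(f_{j,1}-f_{j,0})^2}{\varphi}=C\iint e^{4\langle A_jx,A_jx'\rangle}d\eta(x)\,d\eta(x')\\&\le C\sum_{r=0}^R\rho^r\|\eta^{(r)}\|^2+C\rho^{R+1}\big(|\eta|(\mathbb R^q)\big)^2\le C\sum_{u=k}^R\rho^ue_u^2 .\end{aligned}$$

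The second line expands the exponential through order $R$, and then uses property 3 and $\rho\le1$. Thus

$$I(\sigma;Z_\sigma)\le C\pi|S|\,\Delta(\nu_0,\nu_1). \tag{14}$$

*Step 6: Accurate tests need more information.* For $j\in S$, each conditional error probability is now at most $8\delta+O(p^{-2})\le9\pi$. So $\mathbb P[\hat\sigma_j=1]\le10\pi$ and $\mathbb P[\hat\sigma_j=1\mid\sigma_j=1]\ge0.9$. Keeping only the contribution of $\sigma_j=1$ to the mutual information, and using $\pi\le1/100$, we get

$$I(\sigma_j;\hat\sigma_j)\ge\pi\Big(0.9\log\frac1{10\pi}-\log2\Big)\ge\frac\pi4\log\frac1\pi .$$

The $\sigma_j$ are independent, so $I(\sigma;\hat\sigma)\ge\sum_{j\in S}I(\sigma_j;\hat\sigma_j)$. Combining this with (12)–(14) gives

$$\frac{\pi|S|}4\log\frac1\pi\le Cp^{1-2\varepsilon}\log p+Cn\pi|S|\,\Delta(\nu_0,\nu_1).$$

Since $\pi|S|\ge cp^{1-\varepsilon}$, the first term on the right is of smaller order than the left side. Finally, $\log(1/\pi)\ge(\varepsilon/B)\log(1/\delta)$. ∎

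### C. Combining Propositions 1 and 2

Take $n\ge C\log(1/\delta)/\Delta$. Since $\Delta$ is bounded, Proposition 1 applies. For large enough $C$, with probability at least $1-\delta$,

$$\sum_{r=k}^R(m/p)^r\|\hat\kappa_r-\kappa_r(X_{\mathbf i})\|^2<\Delta/4 .$$

Under $H_0$ this gives $T<\Delta/4$. Under $H_1$ the triangle inequality gives $T>\Delta/4$.

Conversely, tests for (1), applied to the blocks of $X_\sigma$, meet the hypothesis of Proposition 2 for every $\nu_0\in\mathcal F_0$ and $\nu_1\in\mathcal F_1$. Taking the infimum over these pairs proves Theorem 1. ∎

*Proof of Corollary 1:* Uniform moment bounds make the families weakly compact and the cumulants continuous on them. Suppose $K<\infty$, and enlarge $B$ and $R$ beyond $K$. The cumulant lists of orders $k,\dots,K$ form two disjoint compact sets, so $\Delta\ge c(m/p)^K$. By minimality of $K$, some pair agrees in all orders $k\le r<K$, so $\Delta\le C(m/p)^K$. If $K=\infty$, then $\Delta=0$ for every $R$, and $B$ is arbitrary. ∎

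For Remark 3, summability makes (7) a bound on the expected absolute difference between (6) and $\kappa_{\mathbf j}$. By Markov's inequality, this difference exceeds $p^{-\beta/2}$ with probability at most $Cp^{-\beta/2}$. The moment bound on pools is unchanged. With $2L+1$ repetitions, Proposition 1 therefore holds with an extra error $p^{-\beta/2}$ per entry. Choosing the nearer of the two compact sets above, in unweighted distance, gives the same upper bound. The lower bound passes to the larger model.

## IV. Proof of Theorem 2

The key fact is that any sufficiently long window of high cumulants nearly determines the variance of a bounded variable.

**Lemma 3.** *There is an absolute integer $C_0$ with the following property. Let $\ell\ge2$ be an integer. If $U_0,U_1\in[-1,1]$ have the same cumulants of orders $\ell+1,\dots,C_0\ell$, then $|\mathrm{Var}\,U_1-\mathrm{Var}\,U_0|\le12/\ell$.*

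*Proof:* Let $M_b(z)=\mathbb Ee^{zU_b}$. Then $M_b(0)=1$ and $|M_b(z)|,|M_b'(z)|\le e^{|z|}$. Put

$$g=M_1'/M_1-M_0'/M_0,$$

and let $Q$ be the Taylor polynomial of $g$ at zero of degree $\ell-1$. The difference of the variances is $Q'(0)$. By hypothesis, the entire function $F=M_0M_1(g-Q)$ vanishes at zero to order at least $C_0\ell$.

Apply Lemma 7 to $M_0M_1$ with $u=2\ell$. The excluded discs have total diameter at most $\ell/2$. So there is $t\in[\ell,2\ell]$ such that $|M_0M_1|\ge e^{-a\ell}$ on the circle $|z|=t$, where $a$ is an absolute constant. On that circle, $|g|\le e^{(a+5)\ell}$.

Let $H=\max_{|z|=t}|Q|$. On $|z|=et$ we have $|Q|\le e^\ell H$, and hence $|F|\le e^{12\ell}(1+H)$. The Schwarz lemma then gives

$$|g-Q|\le e^{(a+12-C_0)\ell}(1+H)\qquad\text{on }|z|=t.$$

Take $C_0\ge2a+20$. This inequality and the bound on $g$ first give $1+H\le4e^{(a+5)\ell}$. Substituting back gives $|g-Q|\le4e^{-3\ell}\le1$ on the circle. By Cauchy's formula,

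$$\Big|Q'(0)-\frac1{2\pi \mathrm i}\oint_{|z|=t}\frac{g(z)}{z^2}\,dz\Big|\le\frac1t .$$

Let $z_j$ be the zeros of $M_b$, with multiplicity. Hadamard's factorization gives

$$\frac{M_b'(z)}{M_b(z)}=\mathbb EU_b+\sum_j\Big(\frac1{z-z_j}+\frac1{z_j}\Big).$$

The normalized integral of this function against $z^{-2}$ is $-\sum_{|z_j|>t}z_j^{-2}$. By Jensen's formula, $M_b$ has at most $eu$ zeros in $|z|\le u$. So this sum is at most $\int_t^\infty2eu^{-2}\,du=2e/t$ in absolute value. Altogether, $|Q'(0)|\le(4e+1)/t\le12/\ell$. ∎

*Part (a).* Translates share all cumulants of order at least two, so a pair of translates gives $K=\infty$.

Conversely, suppose $K=\infty$. Compactness gives a pair $\nu_0,\nu_1$ that agree in all orders $r\ge k$. Along any direction, their moment generating functions satisfy $M_1=M_0e^P$ for a polynomial $P$. Both functions have exponential type, and they have the same zeros. Hadamard's factorization forces $P$ to be linear. The centered laws therefore agree along every direction, and so they are equal.

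*Part (b), upper bound.* Let $\ell=\max\{k,\lceil25/\gamma\rceil\}$. We have

$$\mathrm{Cov}(X_1,X_2)=\mathrm{Var}\frac{X_1+X_2}2-\mathrm{Var}\frac{X_1-X_2}2 .$$

By Lemma 3, two laws on $[-1,1]^2$ that agree in orders $k,\dots,K'$ have covariances within $24/\ell<\gamma$. Thus $K\le K'$. The upper bound of Corollary 1, which does not need noise, applies.

For estimation, compactness gives $\epsilon>0$ such that the covariances are within $\gamma$ whenever these cumulant lists are within $2\epsilon$. Apply Proposition 1, with $R\ge K'$ and $\delta=p^{-3}$, to every pair $(i,j)$, including $i=j$. With $C(p/m)^{K'}\log p$ samples, all the lists are estimated within $\epsilon$ with probability at least $1-1/p$. Let $\hat\Sigma_{ij}$ be the covariance of a law on $[-1,1]^2$ whose list is nearest to the estimate.

*Part (b), lower bound.* Now let $\ell=\max\{2,\lfloor1/(8\gamma)\rfloor\}$. Let $Z,Z'$ be independent, each distributed as the $\ell$-point Gauss quadrature rule for $\mathcal N(0,1)$. They have variance one, and their cumulants of orders $3,\dots,2\ell-1$ vanish. The nodes are zeros of a Hermite polynomial, so $|Z|\le2\sqrt\ell$; for $\ell=2$ we have $|Z|=1$. In both cases $\sqrt\gamma\,|Z|\le3/4$.

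Let $\nu_0$ be the law of $\sqrt\gamma(Z,Z')$ and $\nu_1$ the law of $\sqrt\gamma(Z,Z)$. Then $\nu_b\in\mathcal F_b$. Since $k\ge3$,

$$\Delta(\nu_0,\nu_1)\le C(m/p)^{\max\{k,2\ell\}},\qquad 2\ell\ge 1/(8\gamma).$$

With regular noise, Proposition 2 with $B$ large gives the claim.

Without noise, feed the procedure the input $X_\sigma+G$, where $G$ is regular and supported in $[-1/4,1/4]^p$. This input is $D$-distributed and lies in $[-1,1]^p$. Its $j$-th block still has its law in $\mathcal F_{\sigma_j}$. Proposition 2 therefore gives the same bound. ∎

## Appendix A: Auxiliary Results

**Lemma 4 (Quadrature).** *Let $\omega$ be a product law on $\mathbb R^q$ whose factors have densities and all moments. There is a finite set $\mathcal G$ with the following two properties. Some law $\bar\omega$ on $\mathcal G$, with positive weight at every point, has the same moments as $\omega$ through order $R$. Some linear map $\Psi$ takes each list of symmetric tensors of orders $0,\dots,R$ to a signed measure on $\mathcal G$ with those moments.*

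*Proof:* Let $\bar\omega$ be the product of the $(R+1)$-point Gauss quadrature rules, and let $\mathcal G$ be its support. No nonzero polynomial of degree at most $R$ vanishes on this grid. The moment map on signed measures is therefore onto, and we take $\Psi$ to be a right inverse. ∎

**Lemma 5 (Median-of-means [16]).** *Let $\delta\le1/2$. Given $n\ge C\log(1/\delta)$ i.i.d. variables of variance at most $v$, the median of the averages of $\lceil8\log(1/\delta)\rceil$ equal batches is within $C\sqrt{v\log(1/\delta)/n}$ of the mean with probability at least $1-\delta$. Here $C$ is absolute.*

**Lemma 6 (Matrix Chernoff bound [17]).** *Let $H_j$ be independent positive semidefinite $m\times m$ matrices with $H_j\preceq\rho\,\mathrm{Id}$ and $\sum_j\mathbb EH_j\preceq\mu\,\mathrm{Id}$. For $u\ge e\mu$, the largest eigenvalue of $\sum_jH_j$ exceeds $u$ with probability at most $m(e\mu/u)^{u/\rho}$.*

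**Lemma 7 (Minimum modulus [18, Ch. I, Theorem 11]).** *There is an absolute constant $C$ with the following property. Let $f$ be entire with $f(0)=1$, and let $u>0$. In the disc $|z|\le u$, outside a family of discs whose radii sum to at most $u/8$,*

$$\log|f(z)|\ge-C\log\max_{|w|=2eu}|f(w)|.$$
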